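\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gn}{\mathcal{G}_n}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Bn}{\mathcal{B}_n}
\newcommand{\mx}{\max_i|\bar x_{i,n}|}
\newcommand{\QED}{$\mathcal{QED}$.}

\begin{document}

\title{An asymptotically exact $\mathcal{L}_q$-maximal inequality\\
for high dimensional means under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For zero mean, dependent and heterogeneous $x_1,\dots,x_n$ in $\mathbb{R}^p$, we
show that the $\mathcal{L}_q$ norm of the largest sample mean lies within a
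factor $1\pm\delta$ of its Gaussian counterpart, up to a remainder of order
$\Bn(\ln(2p)/n)^{1-1/r}$. Here $r>q\vee2$ is the number of moments of the
$l_\infty$ envelope, and $\Bn$ measures that envelope and the predictability of
conditional variances. No Kolmogorov distance, stationarity or covariance
restriction is involved. Under summable $l_\infty$ physical dependence the two
norms differ by $o(\sqrt{\ln(2p)/n})$ in the whole range $\ln(p)=o(n)$, and under
hyperbolic decay the exponent of the remainder is optimal. Mixing examples are
also given.
\end{abstract}

\section{Introduction}

This paper determines the size of $\|\mx\|_q$, where
$\bar x_{i,n}:=n^{-1}\sum_{t=1}^nx_{i,t}$ and $x_t=[x_{i,t}]_{i=1}^p$ are zero
mean dependent vectors, with $p$ possibly far larger than $n$. Let
$\boldsymbol X_n$ be a zero mean Gaussian vector with the covariance matrix of
$n^{-1/2}\sum_tx_t$, and set
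\[
L:=\ln(2p),\qquad \Gn:=n^{-1/2}\big\|\max_i|\boldsymbol X_n(i)|\big\|_q .
\]
If $\max_i|x_{i,t}|$ has $r>q\vee2$ moments, then under any dependence and for
every $\delta\in(0,1]$ we prove
\begin{equation}\label{intro}
\Big|\,\big\|\mx\big\|_q-\Gn\Big|\le\delta\,\Gn
+K\,\Bn\Big(\frac{L}{\delta n}\Big)^{1-1/r}.
\end{equation}
The constant $K$ depends only on $(q,r)$. The coefficient $\Bn$, defined in
(\ref{Bn}), is bounded under standard weak dependence conditions.

For independent data the benchmark is the bound of order $\sqrt{L/n}$ due to
Nemirovski (2000); see also D\"umbgen et al.\ (2010). Chernozhukov et al.\ (2015,
Lemma 8) and Kuchibhotla and Patra (2022, Proposition B.1) separate a variance
term from an envelope term, of order $(L/n)^{1-1/r}$ in the second paper. Basu
and Kuchibhotla (2025) and Chang (2026) study the worst case given variance and
envelope bounds, where a further logarithm is gained if the variances are very
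small. For bounded independent data, generic chaining gives an upper bound whose
leading term is a large multiple of $\Gn$ (Talagrand, 2021).

Under dependence, Hill (2025a, Proposition 2.2) bounds $\E\mx^q$ by a
Nemirovski-type term built from block sums, plus truncation errors and scaled
Kolmogorov distances to Gaussian maxima; see also Hill (2025b).\footnote{The
scale printed in Hill (2025a) is $(\mathcal M_n/\sqrt n)^q$, with $\mathcal M_n$
the truncation level, but the change of variables in the proof gives
$\mathcal M_n^q$. Taking every $x_t$ equal to one Rademacher variable, with block
size $o(\sqrt n)$, contradicts the printed form of Proposition 2.1 there. We use
no result from that paper.} That result is our starting point, and it leaves
sharpness open. Under physical dependence, bounds free of Kolmogorov distances
follow from the martingale inequalities of Pinelis (1994); see Zhang and Wu (2017)
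and Mies and Steland (2023). The closest to ours is the Nagaev inequality of Zhang
and Wu (2017). It yields an upper bound whose leading term is $\sqrt{L/n}$ times
a multiple of a dependence adjusted norm, and whose envelope term carries at least
a full power of $L$. See Deb and Mukherjee (2024) for $\beta$-mixing.

Inequality (\ref{intro}) improves on these bounds for dependent data in three
ways. First, it is two-sided with leading constant one, so it identifies the
moment for each given process. Second, its leading term uses the true covariance
matrix, so the factor $\sqrt L$ disappears when the coordinates are highly
correlated. Third, its remainder has the optimal order (Lemma \ref{lm:sharp}).
The moment condition is that of Hill (2025a).

Distributional approximations for maxima have been sharpened recently; see
Chernozhukov et al.\ (2026) and, under physical dependence, arXiv:2612.26982. A
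route through Kolmogorov distances cannot, however, reach $\ln(p)=o(n)$. Even for
independent data, normal approximation over rectangles can fail once
$\ln(p)\ge n^c$ with $c>1/2$ (Das and Lahiri, 2021).

Several ingredients of the proof are borrowed. Lindeberg's method for the smooth
max, and the representation of its Hessian as a sum over pairs, are in Chatterjee
(2005a,b). Stability of its derivatives under small shifts is used by
Chernozhukov et al.\ (2013). Conditional variances over dyadic blocks appear in
the scalar theory of Rio (2009), Dedecker et al.\ (2009) and Merlev\`ede and
Peligrad (2013). The step that is new, to our knowledge, bounds the movement of
the Hessian by the Lindeberg increments themselves. The error due to dependence
can then be absorbed by rescaling the Gaussian vector by $1\pm\delta$.

Section \ref{sec:main} contains the general results and Section \ref{sec:ex}
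treats mixing and physical dependence. Section \ref{sec:conc} concludes, and the
remaining proofs are in the appendix.

For $y\in\mathbb R^p$ write $|y|:=\max_i|y_i|$. The $l_1$ norm is $|\cdot|_1$,
and $v\cdot y$ is the inner product. For a random vector,
$\|y\|_q:=(\E|y|^q)^{1/q}$. Expectation given a $\sigma$-field $\mathcal A$ is
$\E_{\mathcal A}$, and $z_+:=0\vee z$. Unless stated otherwise, constants $K$
depend only on $(q,r)$ and may change between lines. We take $n\ge2$.

\section{$\mathcal L_q$-maximal inequality}\label{sec:main}

\begin{assumption}\label{as}
$\E x_t=0$ and $\|x_t\|_r<\infty$ for each $t$, where $q\ge1$ and
$q\vee2<r<\infty$.
\end{assumption}

Write $S:=\sum_{t=1}^nx_t$ and $G:=\sqrt n\boldsymbol X_n$. Choose \emph{any}
filtration $\F_0\subset\dots\subset\F_N$ such that $\F_0$ is trivial and $S$ is
$\F_N$-measurable. By repeating the last $\sigma$-field we may take $N$ to be a
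power of two. Then $S=\sum_{j=1}^ND_j$ with
$D_j:=\E_{\F_j}S-\E_{\F_{j-1}}S$.

For $b\in\{1,2,4,\dots,N\}$ let $\mathfrak B_b$ be the partition of
$\{1,\dots,N\}$ into consecutive blocks of size $b$. For a block $I$ put
$D_I:=\sum_{j\in I}D_j$ and $\F_I:=\F_{\min I-1}$. Let $\mathcal U$ consist of
the origin and the $2p$ signed coordinate vectors. Let $\mathcal V$ be the list
of differences $v=u-\tilde u$, with one entry for each ordered pair in
$\mathcal U$. Define
\[
s_I(v):=\{\E_{\F_I}(v\cdot D_I)^2\}^{1/2},\quad
\sigma_I(v):=\|v\cdot D_I\|_2,\quad
d_I:=\max_{v\in\mathcal V}|s_I(v)-\sigma_I(v)|,
\]
and write $s_j,\sigma_j$ when $I=\{j\}$. Thus $d_I$ is the largest change in a
block's standard deviation caused by knowing its past. Our coefficient is
\begin{equation}\label{Bn}
\Bn:=\Big(\frac1n\sum_{j=1}^N\E|D_j|^r\Big)^{1/r}
+\sum_{b=1,2,4,\dots,N}\Big(\frac1n\sum_{I\in\mathfrak B_b}\E d_I^r\Big)^{1/r}.
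\end{equation}
It is always finite. For independent data and the natural filtration $d_I=0$, so
$\Bn=(n^{-1}\sum_t\E|x_t|^r)^{1/r}$.

\subsection{Smooth max}

For $\lambda>0$ and arbitrary real $\{c_u\}$ define
\[
F(y):=\frac1\lambda\ln\sum_{u\in\mathcal U}\exp\{\lambda(c_u+u\cdot y)\}.
\]
The main result rests on the following comparison.

\begin{proposition}\label{prop:smooth}
Under Assumption \ref{as}, for all $\delta\in(0,1]$ and with
$\Delta:=n\Bn^r(\lambda/\delta)^{r-1}$,
\[
\E F((1-\delta)G)-K\Delta\le\E F(S)\le\E F((1+\delta)G)+K\Delta .
\]
\end{proposition}

\begin{remark}
The dimension enters the error only through $\Bn$, and $\{c_u\}$ do not enter it
at all. The latter fact lets us pass from expectations to higher moments.
\end{remark}

\noindent\textbf{Proof.} Fix $\gamma\in\{1-\delta,1+\delta\}$ and put
$\eta:=\delta/3$.

\medskip\noindent\textbf{Step 1 (derivatives).} Define probability weights
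$\pi_u(y):=\exp\{\lambda(c_u+u\cdot y-F(y))\}$ on $\mathcal U$, and
$\Pi_v:=\pi_u\pi_{\tilde u}$ on $\mathcal V$. Let dots denote derivatives in a
direction $h$, and put $z_v:=(u+\tilde u)\cdot h-2\dot F$. Under $\pi$, the
variable $u\cdot h$ has mean $\dot F$ and variance $\ddot F/\lambda$. Hence
\begin{equation}\label{hess}
\ddot F=\frac\lambda2\sum_v\Pi_v\,(v\cdot h)^2=\frac\lambda2\sum_v\Pi_vz_v^2
\le\lambda|h|^2 .
\end{equation}
Since $\dot\Pi_v=\lambda\Pi_vz_v$ and
$\ddot\Pi_v=\lambda\Pi_v(\lambda z_v^2-2\ddot F)$,
\begin{equation}\label{der}
\sum_v\dot\Pi_v^2/\Pi_v\le2\lambda\ddot F,\qquad
\sum_v|\ddot\Pi_v|\le4\lambda\ddot F .
\end{equation}
Moreover
\begin{equation}\label{ratio}
\frac{\Pi_v(y+h)}{\Pi_v(y)}
=\frac{e^{\lambda(u+\tilde u)\cdot h}}
{\big(\sum_{u'}\pi_{u'}(y)e^{\lambda u'\cdot h}\big)^2}
\in\big[e^{-4\lambda|h|},e^{4\lambda|h|}\big].
\end{equation}
Now let $h$ be zero mean Gaussian with coordinate variances at most $\tau^2$. By
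Jensen's inequality the ratio is at most $e^{\lambda z_v}$, where $z_v$ is zero
mean Gaussian with variance at most $16\tau^2$. Also by Jensen's inequality, the
logarithm of the ratio has mean at least $-\lambda^2\tau^2$. Therefore
\begin{equation}\label{gratio}
e^{-\lambda^2\tau^2}\le\E\Pi_v(y+h)/\Pi_v(y)\le e^{8\lambda^2\tau^2}.
\end{equation}

\noindent\textbf{Step 2 (replacement).} Let $G_j$ be independent zero mean
Gaussian vectors, independent of $\F_N$, with the covariance matrices of
$\gamma D_j$. Their sum is distributed as $\gamma G$. Put
$M_j:=\sum_{k\le j}D_k$, $Z_j:=M_{j-1}+\sum_{k>j}G_k$, and
\[
e_j:=\E F(Z_j+D_j)-\E F(Z_j),\qquad e_j^*:=\E F(Z_j+G_j)-\E F(Z_j).
\]
Both are non-negative by convexity, and
\begin{equation}\label{tele}
\E F(S)-\E F(\gamma G)=\sum_je_j-\sum_je_j^* .
\end{equation}
Define $P_j(v):=\E_{\F_{j-1}}\Pi_v(Z_j)$ and
\[
X:=\frac\lambda4\sum_{j,v}\E[P_j(v)s_j^2(v)],\qquad
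Y:=\frac\lambda4\sum_{j,v}\E[P_j(v)]\sigma_j^2(v).
\]
We claim
\begin{equation}\label{XY}
\Big|\sum_je_j-X\Big|\le\eta X+K\Delta,\qquad
\Big|\sum_je_j^*-\gamma^2Y\Big|\le\eta\gamma^2Y+K\Delta .
\end{equation}
For the first bound, compare
$F(y+h)-F(y)-\dot F(y)=\int_0^1(1-w)\ddot F(y+wh)dw$ with $\ddot F(y)/2$. If
$\lambda|h|\le\eta/8$ they differ by at most $\eta\ddot F(y)/2$, by (\ref{hess})
and (\ref{ratio}). Otherwise both lie between $0$ and
$\lambda|h|^2/2\le K(\lambda/\delta)^{r-1}|h|^r$. Take $(y,h)=(Z_j,D_j)$, note
that the linear term has mean zero, and sum the expectations over $j$.

For the second bound, Gaussian integration by parts gives
\[
e_j^*=\frac{\gamma^2\lambda}4\int_0^1\sum_v
\E[\Pi_v(Z_j+\sqrt wG_j)]\sigma_j^2(v)\,dw .
\]
Let $\tau_j:=\|D_j\|_r$. If $\lambda\tau_j\le\eta/8$, then (\ref{gratio}) with
$\tau=2\tau_j$ shows that $e_j^*$ is within a factor $1\pm\eta$ of the $j$th term
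of $\gamma^2Y$. Otherwise, by (\ref{hess}), both lie between $0$ and
$2\lambda\tau_j^2\le K(\lambda/\delta)^{r-1}\tau_j^r$. This proves (\ref{XY}).

\medskip\noindent\textbf{Step 3 (movement of the weights).} For non-negative
vectors write $\varrho(P,\tilde P)^2:=\sum_v(P(v)^{1/2}-\tilde P(v)^{1/2})^2$.
For a block $I$ put $\mathcal E_I:=\sum_{j\in I}(e_j+e_j^*)$. We prove
\begin{align}
\E|\E_{\F_{j-1}}P_{j+1}-P_j|_1&\le4\lambda(e_j+e_{j+1}^*)
&&\text{for }j<N,\label{drift}\\
\E\varrho(P_k,P_l)^2&\le16\lambda\mathcal E_I
&&\text{for }k\le l\text{ in }I.\label{hell}
\end{align}
Let $Q_j(y):=\E\Pi(y+\sum_{k>j}G_k)$ and $U_j(y):=\E F(y+\sum_{k>j}G_k)$. Then
$P_j=Q_j(M_{j-1})$ and
\[
e_j=\E[U_j(M_j)-U_j(M_{j-1})],\qquad e_{j+1}^*=\E[U_j(M_j)-U_{j+1}(M_j)].
\]
By the Cauchy--Schwarz and triangle inequalities, (\ref{der}) also holds with
$(Q_j,U_j)$ in place of $(\Pi,F)$. Hence $4\lambda U_j-\sum_vt_vQ_{j,v}$ is convex
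whenever all $|t_v|\le1$. Apply Jensen's inequality and maximize over $\{t_v\}$.
For any zero mean random $h$ this gives
\[
|\E Q_j(y+h)-Q_j(y)|_1\le4\lambda\{\E U_j(y+h)-U_j(y)\}.
\]
Use this with $h=D_j$ given $\F_{j-1}$, and at index $j+1$ with $h=G_{j+1}$:
\begin{equation}\label{half}
\E|\E_{\F_{j-1}}Q_j(M_j)-P_j|_1\le4\lambda e_j,\qquad
\E|Q_j(M_j)-P_{j+1}|_1\le4\lambda e_{j+1}^* .
\end{equation}
Adding the two bounds yields (\ref{drift}).

For (\ref{hell}) define the $\F_{k-1}$-measurable function
\[
\varphi(P):=\sum_v\frac{(P(v)-P_k(v))^2}{P(v)+P_k(v)}\ge\varrho(P_k,P)^2 .
\]
For $z,\mu>0$, the map $z\mapsto(z-\mu)^2/(z+\mu)$ has first derivative in
$[-3,1]$ and second derivative $8\mu^2/(z+\mu)^3\le2/z$. By (\ref{der}), the
second directional derivative of $\varphi\circ Q_j$ is at most
$(3\cdot4+2\cdot2)\lambda\ddot U_j$. So $16\lambda U_j-\varphi\circ Q_j$ is
convex. For $j\ge k$, Jensen's inequality given $\F_{j-1}$ and the second bound
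in (\ref{half}) yield, respectively,
\[
\E\varphi(Q_j(M_j))-\E\varphi(P_j)\le16\lambda e_j,\qquad
\E\varphi(P_{j+1})-\E\varphi(Q_j(M_j))\le12\lambda e_{j+1}^* .
\]
Sum over $k\le j<l$ and use $\varphi(P_k)=0$ to obtain (\ref{hell}).

\medskip\noindent\textbf{Step 4 (block weights).} For a block $I$ with first
element $k$ define
\[
W_I(v):=\min_{j\in I}\E_{\F_I}P_j(v).
\]
This is $\F_I$-measurable, and
\[
0\le P_k(v)-W_I(v)\le\sum_{j:\,j,j+1\in I}|\E_{\F_I}(P_{j+1}(v)-P_j(v))| .
\]
Thus $\sum_vW_I(v)\le1$, and by (\ref{drift}),
$\E\varrho(W_I,P_k)^2\le\E|W_I-P_k|_1\le4\lambda\mathcal E_I$.

For $I\in\mathfrak B_b$ with $b<N$, let $\hat I\in\mathfrak B_{2b}$ be the block
containing $I$, and put $\varrho_I:=\varrho(W_I,W_{\hat I})$. The triangle
inequality and (\ref{hell}) give
$\|\varrho_I\|_2\le(2+4+2)(\lambda\mathcal E_{\hat I})^{1/2}$. With
$\mathcal E:=\sum_j(e_j+e_j^*)$ we conclude
\[
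\varrho_I^2\le2,\qquad\sum_{I\in\mathfrak B_b}\E\varrho_I^2\le128\lambda\mathcal E .
\]
Define $H_b^2:=(\lambda/4)\sum_{I\in\mathfrak B_b}\E[\varrho_I^2d_I^2]$ and
$H:=\sum_{b<N}H_b$. H\"older's inequality with exponents $r/(r-2)$ and $r/2$
yields
\begin{equation}\label{H}
H\le K\lambda^{1/2}(\lambda\mathcal E)^{1/2-1/r}n^{1/r}\Bn
=K\delta^{1-1/r}\Delta^{1/r}\mathcal E^{1/2-1/r}.
\end{equation}

\noindent\textbf{Step 5 (comparison of $X$ and $Y$).} Suppress the argument $v$
and define
\[
A_b^2:=\frac\lambda4\sum_{I\in\mathfrak B_b}\sum_v\E[W_Is_I^2],\qquad
C_b^2:=\frac\lambda4\sum_{I\in\mathfrak B_b}\sum_v\E[W_I]\sigma_I^2 .
\]
Then $A_1^2=X$ and $C_1^2=Y$, while $A_N=C_N$ because $\F_0$ is trivial. Also
$C_b\le C_1$, because $\sigma_I^2=\sum_{j\in I}\sigma_j^2$ and
$\E W_I\le\E P_j$ for $j\in I$.

By conditional orthogonality of martingale differences, replacing $W_I$ with
$W_{\hat I}$ in the two displayed sums produces $A_{2b}^2$ and $C_{2b}^2$. Hence
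\[
(A_b^2-C_b^2)-(A_{2b}^2-C_{2b}^2)
=\frac\lambda4\sum_{I\in\mathfrak B_b}\sum_v
\E[(W_I-W_{\hat I})(s_I^2-\sigma_I^2)].
\]
The integrand is the product of $(W_I^{1/2}-W_{\hat I}^{1/2})(s_I-\sigma_I)$ and
$(W_I^{1/2}+W_{\hat I}^{1/2})(s_I+\sigma_I)$. By the Cauchy--Schwarz and
Minkowski inequalities, the right side is at most $H_b(A_b+C_b+A_{2b}+C_{2b})$ in
absolute value. Let $A^*:=\max_bA_b$. Summing over block sizes gives
\[
|A_b^2-C_b^2|\le2H(A^*+C_1)\quad\text{for every }b .
\]
At the maximizing $b$ this implies $A^{*2}-C_1^2\le2H(A^*+C_1)$, so
$A^*\le C_1+2H$. At $b=1$ it then gives $|X-Y|\le4H(\sqrt Y+H)$.

Put $T:=X+Y+\Delta$. By (\ref{XY}), $\mathcal E\le KT$, and so $H\le K\sqrt T$ by
(\ref{H}). Using (\ref{H}) again, and then Young's inequality,
\begin{equation}\label{close}
|X-Y|\le KH\sqrt T\le K\Delta^{1/r}(\delta T)^{1-1/r}\le\eta(X+Y)+K\Delta .
\end{equation}

\noindent\textbf{Step 6 (conclusion).} Combining (\ref{XY}) and (\ref{close}),
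\[
\Big\{\frac{(1-\eta)^2}{1+\eta}-(1+\eta)\gamma^2\Big\}Y-K\Delta
\le\sum_j(e_j-e_j^*)\le
\Big\{\frac{(1+\eta)^2}{1-\eta}-(1-\eta)\gamma^2\Big\}Y+K\Delta .
\]
Since $(1+\eta)/(1-\eta)\le1+\delta$, the right brace is non-positive for
$\gamma=1+\delta$ and the left brace is non-negative for $\gamma=1-\delta$. Now
apply (\ref{tele}). \QED

\subsection{Maximal moment}

For a random variable $Z\ge0$ let $Z^\downarrow$ be its non-increasing
rearrangement on $(0,1)$. Define the tail average
$\mathcal T_w(Z):=w^{-1}\int_0^wZ^\downarrow$, and the remainder
\[
\Rn:=\Bn(L/n)^{1-1/r}.
\]
The next proposition is our main result.

\begin{proposition}\label{prop:main}
Let Assumption \ref{as} hold, and let $\delta\in(0,1]$.

\medskip\noindent $a.$ \textbf{(moments)}
\begin{equation}\label{main}
\Big|\,\big\|\mx\big\|_q-\Gn\Big|\le\delta\Gn+K\delta^{-(1-1/r)}\Rn .
\end{equation}
In particular the left side is at most $K(\sqrt{\Gn\Rn}+\Rn)$.

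\medskip\noindent $b.$ \textbf{(tails)} For every $w\in(0,1)$, with
$g_w:=\mathcal T_w(|\boldsymbol X_n|)/\sqrt n$,
\[
\Big|\mathcal T_w\big(\mx\big)-g_w\Big|\le\delta g_w
+\frac{K\Bn}{w^{1/r}}\Big(\frac{\ln(2ep/w)}{\delta n}\Big)^{1-1/r}.
\]
\end{proposition}

\begin{remark}
Let $\bar\sigma_n^2:=\max_i\E(\sqrt n\bar x_{i,n})^2$. A union bound gives
$\PP(|\boldsymbol X_n|>\bar\sigma_n\sqrt{2L+2z})\le e^{-z}$, hence
\begin{equation}\label{gauss}
\Gn\le\bar\sigma_n(\sqrt{2L}+\sqrt{2q})/\sqrt n .
\end{equation}
So (\ref{main}) contains a Nemirovski inequality under dependence, with the true
variance and the sharp Gaussian constant $\sqrt2$.
\end{remark}

\begin{remark}\label{rm:ratio}
We have $\|\mx\|_q/\Gn\to1$ whenever $\Rn=o(\Gn)$. Suppose $\Bn=O(1)$. If $\Gn$
has order $\sqrt{L/n}$, this holds for all $\ln(p)=o(n)$. If we only know
$\liminf\bar\sigma_n>0$, it holds for $\ln(p)=o(n^{(r-2)/(2r-2)})$, however
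degenerate the covariance matrix is.
\end{remark}

\begin{remark}
Since $\PP(Z>\mathcal T_w(Z))\le w$, part ($b$) includes a Fuk--Nagaev type
inequality.
\end{remark}

\begin{remark}
The coefficient $\Bn$ and the Kolmogorov distances in Hill (2025a) are different
functionals, and we do not claim an ordering between them for every process. The
next section bounds $\Bn$ in settings of the kind treated there.
\end{remark}

\section{Examples}\label{sec:ex}

For mixing data it is convenient to work with partial sums. Set $x_t=0$ for
$t>n$, $\F_k:=\sigma(x_1,\dots,x_k)$ and $S_{k,l}:=\sum_{t=k+1}^lx_t$. Let
$\kappa_n$ be the largest, over $0\le k<l$, of the $\mathcal L_r$ norms of
\begin{equation}\label{kappa}
|x_l|,\qquad|\E_{\F_k}S_{k,l}|,\qquad
\max_{v\in\mathcal V}\big|\{\E_{\F_k}(v\cdot S_{k,l})^2\}^{1/2}
-\|v\cdot S_{k,l}\|_2\big| .
\end{equation}

\begin{lemma}\label{lm:kappa}
For this filtration, with $n\le N<2n$, we have $\Bn\le K\kappa_n$.
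\end{lemma}

\subsection{Mixing}

Let $\alpha(m)$ and $\beta(m)$ be the strong mixing and absolute regularity
coefficients between $\F_k$ and $\sigma(x_t:t\ge k+m)$, maximized over $k$.

\begin{lemma}\label{lm:mix}
$a.$ \textbf{($\beta$-mixing)} For any $\nu\in(r,\infty]$,
\[
\kappa_n\le K\max_t\|x_t\|_\nu\Big(1+\sum_{m=1}^n\beta(m)^{1/r-1/\nu}\Big).
\]
$b.$ \textbf{(geometric $\alpha$-mixing, sub-exponential)} Let
$\alpha(m)\le C\omega^m$ with $\omega\in(0,1)$. Let
$\max_{i,t}\|x_{i,t}\|_\nu\le\chi_n\nu^{1/\zeta}$ for all $\nu\ge1$, where
$\zeta\in[1,\infty]$. Then for every $r>2$,
$\kappa_n\le K\chi_nL^{1+1/\zeta}\ln(n)$, where $K$ may also depend on
$(C,\omega)$.
\end{lemma}

\begin{remark}
Under ($a$), a polynomial mixing rate and a bounded envelope moment suffice for
all of Remark \ref{rm:ratio}. Under ($b$) with $\chi_n=O(1)$, taking $r$ large
gives $\Rn=o(\sqrt{L/n})$ whenever $\ln(p)\le n^c$ with $c<1/(3+2/\zeta)$. This is
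$c<1/5$ for sub-exponential data and $c<1/3$ for bounded data. The illustration
in Hill (2025a, Section 3.1) obtains an $o(1)$ remainder for
$\ln(p)=o(n^{.02345})$. Our mixing coefficients concern the whole vector, whereas
those in that paper are stated for pairs of coordinates.
\end{remark}

\subsection{Physical dependence, $\mathcal L_r$-bounded}

Let $x_t=g_t(\epsilon_t,\epsilon_{t-1},\dots)$ for independent random elements
$\{\epsilon_t\}$. Let $x_t'(m)$ be $x_t$ with $\epsilon_{t-m}$ replaced by an
independent copy. Following Wu (2005) and Zhang and Wu (2017), put
$\theta_n(m):=\max_t\|x_t-x_t'(m)\|_r$.

\begin{lemma}\label{lm:phys}
Under Assumption \ref{as}, inequality (\ref{main}) holds with $\Rn$ replaced by
\[
\Rn^*:=\sqrt{\frac Ln}\sum_{m=0}^\infty\theta_n(m)
\Big(1\wedge\frac{(m+1)L}n\Big)^{1/2-1/r}.
\]
Consequently, if $\sum_m\sup_n\theta_n(m)<\infty$ and $\ln(p)=o(n)$, then
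\begin{equation}\label{exact}
\big\|\mx\big\|_q=\Gn+o\big(\sqrt{L/n}\big).
\end{equation}
\end{lemma}

\begin{remark}
The lag weights extend those in the scalar Rosenthal inequality of Liu et al.\
(2013). The coefficient $\theta_n(m)$ is at most the sum of the coordinate-wise
dependence measures. Hill (2025a, Section 3.3.1) requires that sum to decay
faster than $m^{-2}$, while (\ref{exact}) needs only summability.
\end{remark}

\subsubsection{Example: hyperbolic memory and sharpness}

Suppose $L\le n$ and, for some $a>0$,
\begin{equation}\label{hyp}
\sum_{m\ge l}\theta_n(m)\le(l+1)^{-a}\quad\text{for all }l\ge0 .
\end{equation}
Grouping the lags dyadically gives, for $a\ne1/2-1/r$,
\[
\Rn^*\le K_a(L/n)^{\vartheta},\qquad\vartheta:=(1-1/r)\wedge(1/2+a),
\]
with $K_a$ depending on $(a,r)$. At $a=1/2-1/r$ there is an extra factor
$\ln(en/L)$. The order $(L/n)^\vartheta$ cannot be reduced, even if $\Gn$ is
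multiplied by an arbitrarily large constant.

\begin{lemma}\label{lm:sharp}
Fix $a>0$ and $C\ge1$. There is $c=c(a,C,q,r)>0$ such that, whenever
$1/c\le\ln(p)\le cn$, some array satisfying Assumption \ref{as} and (\ref{hyp})
has
\[
\big\|\mx\big\|_q\ge C\Gn+c(L/n)^\vartheta .
\]
If $\vartheta=1-1/r$ the array can be taken iid over $t$, with $\Bn\le1$.
\end{lemma}

\begin{remark}
Thus the power of $L/n$ in Proposition \ref{prop:main}.a is optimal. The lemma
also shows that (\ref{exact}) can fail when $\ln(p)$ is proportional to $n$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The maximal moment of dependent high dimensional means agrees with its Gaussian
counterpart to first order, well beyond the dimensions for which a central limit
theorem is available. Dependence enters only through first and second conditional
moments, and the remainder has the optimal order. We have not treated the
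endpoint $q=r$, and the dependence of the remainder on $\delta$ and the range of
$p$ under $\alpha$-mixing are not claimed to be optimal.

\section{Appendix: technical proofs}

\noindent\textbf{Proof of Proposition \ref{prop:main}.} Assume $\Bn>0$, since
otherwise $S=G=0$.

\medskip\noindent\textbf{Claim (b).} We use the formula
$\mathcal T_w(Z)=\min_z\{z+\E(Z-z)_+/w\}$ and the resulting subadditivity of
$\mathcal T_w$ (Rockafellar and Uryasev, 2002). Let $\xi$ be standard
exponential, independent of everything else. Then $\mathcal T_w(\xi)=\ln(e/w)$,
and $\ln(1+e^x)\le\E(x+\xi)_+$ for real $x$. In $F$ take $c_0=z$ and $c_u=0$ for
$u\ne0$. For every $y$,
\[
(|y|-z)_+\le F(y)-z\le\frac1\lambda\ln\big(1+2pe^{\lambda(|y|-z)}\big)
\le\E\Big(|y|+\frac{L+\xi}\lambda-z\Big)_+ .
\]
Let $(Z,\tilde Z)$ be either $(|S|,(1+\delta)|G|)$ or $((1-\delta)|G|,|S|)$.
Proposition \ref{prop:smooth} gives, for all $z$,
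\[
\E(Z-z)_+\le\E\big(\tilde Z+(L+\xi)/\lambda-z\big)_++K\Delta .
\]
Divide by $w$, add $z$ and minimize over $z$. With $\ell:=\ln(2ep/w)$,
\[
\mathcal T_w(Z)\le\mathcal T_w(\tilde Z)+\ell/\lambda
+Kn\Bn^r(\lambda/\delta)^{r-1}/w .
\]
The choice $\lambda^r=w\ell\delta^{r-1}/(n\Bn^r)$ yields
\begin{equation}\label{T}
\mathcal T_w(Z)\le\mathcal T_w(\tilde Z)+K\Bn(n/w)^{1/r}(\ell/\delta)^{1-1/r}.
\end{equation}
Division by $n$ proves the claim.

\medskip\noindent\textbf{Claim (a).} Let $\nu:=(q+r)/2$. Then
$w^{-1/r}\ell^{1-1/r}\le KL^{1-1/r}w^{-1/\nu}$. So (\ref{T}) implies, with
$R:=Kn\delta^{-(1-1/r)}\Rn$,
\[
\int_0^wZ^\downarrow(x)dx\le\int_0^w\{\tilde Z^\downarrow(x)+Rx^{-1/\nu}\}dx
\quad\text{for all }w .
\]
Both integrands are non-negative and non-increasing. By the
Hardy--Littlewood--P\'olya majorization theorem their $\mathcal L_q(0,1)$ norms
are ordered in the same way. Since $q<\nu$, Minkowski's inequality gives
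$\|Z\|_q\le\|\tilde Z\|_q+KR$. The two choices of $(Z,\tilde Z)$ give
(\ref{main}). For the last assertion take $\delta=1\wedge\sqrt{\Rn/\Gn}$. \QED

\medskip\noindent\textbf{Proof of Lemma \ref{lm:kappa}.} Let
$J_k:=\E_{\F_k}S_{k,N}$, with $J_N=0$. For $I=\{k+1,\dots,l\}$ we have
$D_I=S_{k,l}+J_l-J_k$, so $\|D_j\|_r\le3\kappa_n$. Since $|v\cdot y|\le2|y|$, the
conditional Minkowski inequality gives
\[
\big|s_I(v)-\{\E_{\F_k}(v\cdot S_{k,l})^2\}^{1/2}\big|
\le2\{\E_{\F_k}|J_l-J_k|^2\}^{1/2}.
\]
The right side is free of $v$ and has $\mathcal L_r$ norm at most $4\kappa_n$.
Likewise $|\sigma_I(v)-\|v\cdot S_{k,l}\|_2|\le4\kappa_n$. Hence
$\|d_I\|_r\le9\kappa_n$. There are fewer than $2n/b$ blocks of size $b$, and
$\sum_bb^{-1/r}\le K$ over dyadic $b$. \QED

\medskip\noindent\textbf{Proof of Lemma \ref{lm:mix}.} Fix $k<l$.

\medskip\noindent\textbf{Claim (a).} We use the maximal coupling of Goldstein and
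Berbee (see Rio, 2017, Chapter 5). On an extended probability space there is a
copy $\{x_t^*\}$ of $\{x_t\}$, independent of $\F_k$, such that
$\PP(x_t\ne x_t^*\text{ for some }t\ge k+m)\le\beta(m)$ for all $m\ge1$. Let
$S^*_{k,l}$ be its partial sum. H\"older's inequality gives
\[
\|S_{k,l}-S_{k,l}^*\|_r\le2\max_t\|x_t\|_\nu\sum_{m=1}^n\beta(m)^{1/r-1/\nu}.
\]
The second and third variables in (\ref{kappa}) are both at most
$2\{\E_{\F_k}|S_{k,l}-S_{k,l}^*|^2\}^{1/2}$, and the claim follows.

\medskip\noindent\textbf{Claim (b).} Let $\nu:=r\vee L\le KL$. The $\mathcal L_r$
norm of a maximum of at most $(2p+1)^2$ variables is at most $e^4$ times the
largest $\mathcal L_\nu$ norm. This handles $|x_l|$, and lets us fix $v$ in the
other two terms of (\ref{kappa}).

Choose an integer $m\le K\nu\ln(n)$ with $\alpha(m)^{1/(2\nu)}\le n^{-2}$.
Deleting the first $m$ summands of $v\cdot S_{k,l}$ changes either term by at most
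$Km\chi_n\nu^{1/\zeta}$ in $\mathcal L_\nu$. Let $Z$ be the remaining sum, so
$\|Z\|_{4\nu}\le Kn\chi_n\nu^{1/\zeta}$. For $V$ measurable with respect to
$\sigma(x_t:t\ge k+m)$, McLeish (1975, Lemma 2.1) gives
\[
\|\E_{\F_k}V-\E V\|_\nu\le6\alpha(m)^{1/(2\nu)}\|V\|_{2\nu}.
\]
Apply this to $Z$ and to $Z^2$, and use $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$. The
contribution of $Z$ to either term is then at most $K\chi_n\nu^{1/\zeta}$. \QED

\medskip\noindent\textbf{Proof of Lemma \ref{lm:phys}.} Define
\[
y_{t,m}:=\E[x_t|\epsilon_t,\dots,\epsilon_{t-m}]
-\E[x_t|\epsilon_t,\dots,\epsilon_{t-m+1}],
\]
where the second term is zero for $m=0$, and set $y_{t,m}=0$ unless
$1\le t\le n$. Then $x_t=\sum_my_{t,m}$ in $\mathcal L_r$. Also
$y_{t,m}=\E[x_t-x_t'(m)|\epsilon_t,\dots,\epsilon_{t-m}]$, so
$\|y_{t,m}\|_r\le\theta_n(m)$. Put $m_0:=\lfloor n/L\rfloor\le2n$. Split
$S=S'+S''$ into the contributions of lags $m<m_0$ and $m\ge m_0$. Split
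$G=G'+G''$, where $(G',G'')$ is Gaussian with the covariance of $(S',S'')$.

\medskip\noindent\textbf{Step 1 (long lags).} Martingale differences $\{y_t\}$ in
$\mathbb R^p$ satisfy
$\|\sum_ty_t\|_r\le K\sqrt L(\sum_t\|y_t\|_r^2)^{1/2}$. This is Pinelis (1994,
Theorem 4.1) applied in the $l_\nu$ norm with $\nu=2\vee L$. For fixed $m$,
$\{y_{t,m}\}_t$ are martingale differences in reverse time. By orthogonality,
each coordinate of $S''$ has standard deviation at most
$\sqrt n\sum_{m\ge m_0}\theta_n(m)$. Using (\ref{gauss}) for $G''$, we obtain
\[
\|S''\|_q+\|G''\|_q\le K\sqrt{nL}\sum_{m\ge m_0}\theta_n(m)\le Kn\Rn^* .
\]

\noindent\textbf{Step 2 (short lags).} Apply Proposition \ref{prop:main} to $S'$
with the reversed filtration $\F_j:=\sigma(\epsilon_n,\dots,\epsilon_{n-j+1})$
and $n+m_0\le N\le6n$. Here
\[
D_j=\sum_{m<m_0}y_{n-j+1+m,\,m},\qquad\|D_j\|_r\le\sum_{m<m_0}\theta_n(m).
\]
The $m$th term depends only on the innovations revealed at steps $j-m,\dots,j$.

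Let $I=\{k+1,\dots,k+b\}$. For $j\in I$ let $\tilde D_j$ retain only the terms
with $m<j-k$, so that $\tilde D_j$ is independent of $\F_k$. Since
$s_I^2(v)=\sum_{j\in I}\E_{\F_k}(v\cdot D_j)^2$, Minkowski's inequality gives
\[
\Big|s_I(v)-\Big\{\sum_{j\in I}\E(v\cdot\tilde D_j)^2\Big\}^{1/2}\Big|
\le2\Big\{\sum_{j\in I}\E_{\F_k}|D_j-\tilde D_j|^2\Big\}^{1/2}.
\]
The same bound holds for $\sigma_I(v)$ with $\E$ in place of $\E_{\F_k}$. Thus
\[
\|d_I\|_r\le4\Big\{\sum_{l=1}^b\Big(\sum_{l\le m<m_0}\theta_n(m)\Big)^2\Big\}^{1/2}
\le4\sum_{m<m_0}\theta_n(m)\sqrt{m\wedge b}.
\]
Because $2<r<\infty$, we have $\sum_bb^{-1/r}\sqrt{m\wedge b}\le Km^{1/2-1/r}$
over dyadic $b$. So the coefficient (\ref{Bn}) of $S'$ is at most
$K\sum_{m<m_0}(m+1)^{1/2-1/r}\theta_n(m)$, and its remainder is at most
$K\Rn^*$. Step 1 and the triangle inequality now give the first claim.

Under the conditions for (\ref{exact}), dominated convergence gives
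$\Rn^*=o(\sqrt{L/n})$. Moreover $\bar\sigma_n\le\sum_m\theta_n(m)$, so
$\Gn=O(\sqrt{L/n})$ by (\ref{gauss}). Let $n\to\infty$ and then $\delta\to0$.
\QED

\medskip\noindent\textbf{Proof of Lemma \ref{lm:sharp}.} For a large constant $A$
let $\phi(y):=\mathrm{sign}(y)\{1\wedge(|y|-A)_+\}$. Let $\xi:=\phi(Y_m)$, where
$Y_m$ is $m^{-1/2}$ times a sum of $m$ independent Rademacher variables. Then
$\xi$ is symmetric, and $\E\xi^2\le2e^{-A^2/2}$ by Hoeffding's inequality. By the
central limit theorem there is $m_A$ such that $\PP(\xi=1)\ge e^{-A^2}$ for
$m\ge m_A$.

Put $k:=\lfloor\ln(p)/(2A^2)\rfloor$. For small enough $c$ we have $k\ge8$,
$L\le KA^2k$ and $n\ge(k+1)m_A$. Consider $p$ independent rows, each with at most
$2k$ independent copies of $\xi$. With probability at least $1-(1-1/p)^p\ge1/2$,
some row consists entirely of ones.

\medskip\noindent\textbf{Case $\vartheta=1-1/r$.} Take $m=m_A$ and
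$x_{i,t}:=\frac12(n/k)^{1/r}\iota_t\xi_{i,t}$. Here $\iota_t$ is Bernoulli with
mean $k/n$, the $\xi_{i,t}$ are copies of $\xi$, and all are independent. Then
$\Bn\le1/2$, $\theta_n(0)\le1$, and the other $\theta_n(\cdot)$ vanish. By
Chebyshev's inequality, $\sum_t\iota_t\in[k/2,2k]$ with probability at least
$1/2$. Hence $\E\mx\ge\mu/16$, where $\mu:=(k/n)^{1-1/r}$.

\medskip\noindent\textbf{Case $\vartheta=1/2+a$.} Take
$m:=\lfloor n/(k+1)\rfloor$ and $k+1$ consecutive time blocks of length $m$. Let
the innovations have iid Rademacher coordinates, and form $\xi_{i,l}$ from
coordinate $i$ of those in block $l$. For $t$ in block $l+1$, $1\le l\le k$, set
$x_{i,t}:=2^{-2-a}m^{-1/2-a}\xi_{i,l}$, and set $x_t=0$ otherwise. As $\phi$ is
$1$-Lipschitz, $\theta_n(j)\le(2m)^{-1-a}$ for $j<2m$, and $\theta_n(j)=0$ for
$j\ge2m$. So (\ref{hyp}) holds. Moreover $\E\mx\ge\mu/2$, where
$\mu:=2^{-2-a}m^{1/2-a}k/n$.

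\medskip In both cases $\E\bar x_{i,n}^2\le\mu^2\E\xi^2/k$, so (\ref{gauss})
gives $\Gn\le KAe^{-A^2/4}\mu$. Choose $A$ so that $C\Gn\le\mu/32$. Then
$\|\mx\|_q\ge C\Gn+\mu/32$, and $\mu/32\ge c(L/n)^\vartheta$ for small enough
$c$. \QED

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, S., Kuchibhotla, A.K., 2025. Maximal inequalities for independent random
vectors. arXiv:2504.17885.

Chang, W., 2026. Worst-case maximal inequalities for heavy-tailed random vectors.
arXiv:2607.00261.

Chatterjee, S., 2005a. A simple invariance theorem. arXiv:math/0508213.

Chatterjee, S., 2005b. An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and
multiplier bootstrap for maxima of sums of high-dimensional random vectors.
Ann.\ Statist.\ 41.

Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Comparison and
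anti-concentration bounds for maxima of Gaussian random vectors. Probab.\ Theory
Related Fields 162.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp
high-dimensional Gaussian approximations over rectangles without covariance
restrictions. arXiv:2611.21474.

Das, D., Lahiri, S.N., 2021. Central limit theorem in high dimensions: the
optimal bound on dimension growth rate. Trans.\ Amer.\ Math.\ Soc.\ 374.

Deb, N., Mukherjee, D., 2024. Trade-off between dependence and complexity for
nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dedecker, J., Merlev\`ede, F., Rio, E., 2009. Rates of convergence for minimal
distances in the central limit theorem under projective criteria. Electron.\ J.\
Probab.\ 14.

D\"umbgen, L., van de Geer, S., Veraar, M., Wellner, J., 2010. Nemirovski's
inequalities revisited. Amer.\ Math.\ Monthly 117.

Gaussian approximation for maxima under physical dependence, 2026. Preprint,
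arXiv:2612.26982.

Hill, J.B., 2025a. $\mathcal L_q$-maximal inequality for high dimensional means
under dependence. arXiv:2505.17800.

Hill, J.B., 2025b. Symmetrization for high dimensional dependent random
variables. arXiv:2506.00547.

Kuchibhotla, A.K., Patra, R.K., 2022. On least squares estimation under
heteroscedastic and heavy-tailed errors. Ann.\ Statist.\ 50.

Liu, W., Xiao, H., Wu, W.B., 2013. Probability and moment inequalities under
dependence. Statist.\ Sinica 23.

McLeish, D.L., 1975. A maximal inequality and dependent strong laws. Ann.\
Probab.\ 3.

Merlev\`ede, F., Peligrad, M., 2013. Rosenthal-type inequalities for the maximum
of partial sums of stationary processes and examples. Ann.\ Probab.\ 41.

Mies, F., Steland, A., 2023. Sequential Gaussian approximation for nonstationary
time series in high dimensions. Bernoulli 29.

Nemirovski, A., 2000. Topics in non-parametric statistics. Lecture Notes in
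Mathematics 1738, Springer.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach
spaces. Ann.\ Probab.\ 22.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under
projective conditions. J.\ Theoret.\ Probab.\ 22.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss
distributions. J.\ Banking and Finance 26.

Talagrand, M., 2021. Upper and Lower Bounds for Stochastic Processes, 2nd ed.
Springer.

Wu, W.B., 2005. Nonlinear system theory: another look at dependence. Proc.\
Natl.\ Acad.\ Sci.\ 102.

Zhang, D., Wu, W.B., 2017. Gaussian approximation for high dimensional time
series. Ann.\ Statist.\ 45.
\par}

\end{document}
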